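# Learning Causal Networks from Episodic Data without Ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is collected in episodes, each episode may cover only part of a population, and different episodes may obey different causal laws. Mian, Mameche and Vreeken (KDD 2024) gave a consistency theorem for this setting under ignorable selection. As formally stated, their condition makes selection independent of the data. We remove it. For models with Gaussian noise and continuous, possibly heteroscedastic mechanisms, we recover the number of contexts, their unbiased distributions and their causal networks. Selection is unknown and may depend on all variables in any way. Every subpopulation must be visited, but the visiting frequencies are arbitrary. A single context is always identifiable. Several contexts are identifiable for all but finitely many values of their relative measurement offsets. For polynomial and trigonometric mechanisms there are no exceptions when the subpopulations are linearly independent. We give one objective that is consistent both for long episodes and for many episodes of fixed length, and we show by examples that none of these conditions can simply be dropped.

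**Keywords:** Causal Discovery, Selection Bias, Latent Contexts, Identifiability

## 1 Introduction

Causal discovery usually starts from a representative sample of one system. In practice, we often have many samples, none of them representative, from an unknown number of systems.

Consider hospitals that route patients to wards according to symptoms and test results. Each ward releases batches of records with the names of the ward and hospital removed. Two batches may differ because their hospitals follow different treatment protocols, in which case we should model them separately. They may also differ because they come from two wards of one hospital, in which case we should combine them. Even then, pooling gives a biased sample unless each ward reports in proportion to its size.

Mian, Mameche and Vreeken [11] introduced a causal model for such *episodic* data. Their main result (Theorem 3.5 there) states that a consistent score recovers the network of each latent context if selection is *ignorable*. We show in Section 2.3 that their condition forces all wards of a hospital to have the same distribution. The guarantee thus leaves open how to tell a change of subpopulation from a change of causal model.

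Our starting point is that the wards of one hospital fit together: some mixture of them is the hospital's population. We therefore look for groups of episodes, and weights within each group, whose mixtures follow a structural causal model. The difficulty is to prove that wrong weights and wrong groups cannot pass this test, however selection operates.

**Contributions.** For causal models with Gaussian noise, we

- show that the subpopulations of a context determine its population under every selection mechanism,
- prove that latent contexts are identifiable outside a finite set of relative offsets, and give a criterion without exceptional offsets for polynomial and trigonometric mechanisms,
- prove consistency without ignorability (Theorem 4.1), with a finite-sample bound and, for polynomial mechanisms, a parametric rate,
- give exact examples on which the objective of [11] fails, and others on which every method fails.

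We first fix notation, then present the theory and the estimator, and close with related work and examples. The main proofs are in Appendix A.

## 2 Preliminaries

We begin with the setting and the existing guarantee.

### 2.1 Notation and Problem Setting

We observe variables $X=(X_1,\dots,X_M)\in\mathbb R^M$ in episodes $E_1,\dots,E_N$. There are $R$ *contexts*. Context $r$ has a causal DAG $G_r$, a *population* $P_r$ with density $p_r$, and a hidden selection variable $S^r$ with finitely many values. The populations are distinct. We call each law $P_r(X\mid S^r=k)$ a *stratum*. An episode is an i.i.d. sample from one stratum.

We write $\varphi(\cdot\,;\mu,v)$ for the normal density with mean $\mu$ and variance $v$, and $d_{TV}$ for total variation distance. The Kolmogorov norm $\|\cdot\|$ of a signed measure is the supremum of the absolute value of its distribution function. We write $p\asymp p'$ if $cp\le p'\le p/c$ almost everywhere for some $c>0$. A *positive mixture* is a mixture whose weights are all strictly positive.

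**Problem Statement (Informal).** *From episodes without context or stratum labels, recover $R$, the populations $P_r$ and the networks $G_r$.*

### 2.2 Causal Discovery

As in [11], we assume a score $L$ that is consistent on unbiased data. That is, its minimizer $\hat G$ on an i.i.d. sample from $P_r$ satisfies $\Pr(\hat G\sim G_r)\to1$, where $\sim$ denotes Markov equivalence. If $L$ identifies the DAG itself, then $\sim$ can be read as equality throughout. We do not need $L$ to be decomposable.

### 2.3 Ignorable Selection

Assumption 3.4 of [11] requires, in each context, that $X_j\perp\!\!\!\perp S\mid \mathbf Z$ for every $j$ and every set $\mathbf Z$ of other observed variables.

**Proposition 2.1.** *This condition holds if and only if $X\perp\!\!\!\perp S$.*

*Proof.* Taking $\mathbf Z=\{X_1,\dots,X_{j-1}\}$ gives $p(x\mid s)=\prod_j p(x_j\mid x_{<j},s)=\prod_jp(x_j\mid x_{<j})=p(x)$. The converse is immediate. ∎

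Under this condition, every episode is already an unbiased sample of its context. The discussion in [11] also suggests a weaker reading, in which only the pooled data is unbiased. Section 6 shows that this does not suffice for their objective. We assume neither.

## 3 Theory

In this section, we state our causal model and show when the strata determine it.

### 3.1 Causal Model

**Assumption 3.1 (Causal model with arbitrary selection).** In each context,

$$X_j=f_j(pa_j)+\sqrt{v_j(pa_j)}\;Z_j ,$$

where the $Z_j$ are independent standard normal, $f_j$ and $v_j$ are continuous, and $\inf v_j>0$. The DAG, its causal order and all functions may differ between contexts. The selection probabilities $\Pr(S^r=k\mid X=x)$ are arbitrary measurable functions of $x$.

We write $\mathcal G$ for the class of all densities generated by such equations, over all DAGs. Let $\mathcal A$ be the algebra generated by the polynomials and the functions $\sin(\omega\cdot x)$ and $\cos(\omega\cdot x)$, $\omega\in\mathbb R^M$. We write $\mathcal T\subset\mathcal G$ for the subclass with $f_j\in\mathcal A$ and constant $v_j$. These are the two types of mechanism, polynomial and sinusoidal, that [11] simulates.

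We discard values of $S^r$ that have probability zero, and merge values that give the same stratum. We list the strata of all contexts as $Q_1,\dots,Q_m$, with densities $q_i$, and let $B_r$ be the set of indices belonging to context $r$. Then

$$p_r=\sum_{i\in B_r}\pi_iq_i ,\qquad \pi_i>0, \tag{1}$$

with unknown $\pi_i$. Conversely, every decomposition (1) arises from a selection mechanism, namely the one with probabilities $\pi_iq_i/p_r$.

**Assumption 3.2 (Episodic data).** One of the following holds.

- **(L) Long episodes.** Every stratum occurs in some episode, every episode has at least $n$ observations, and $n/\log(2N)\to\infty$.
- **(S) Short episodes.** Episodes are independent and have a fixed length $n$. Each comes from stratum $i$ with an unknown probability $\nu_i>0$, and $N\to\infty$. Either $n\ge 2m-1$, or $n\geq3$ and the strata are linearly independent.

In neither case are the visiting frequencies related to the $\pi_i$.

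**Definition 3.3 (Explanation).** Let $\mathcal P\subseteq\mathcal G$ contain the populations. An *explanation* is a partition of $\{1,\dots,m\}$ together with, for each block, a member of $\mathcal P$ that is a positive mixture of the strata in that block. The model is *identifiable in $\mathcal P$* if the $Q_i$ are distinct and $\{(B_r,P_r)\}_{r\le R}$ is the only explanation with at most $R$ blocks.

As is usual for mixtures, we thus compare the truth with all explanations that use no more contexts.

### 3.2 Identifiability Guarantees

We first rule out wrong weights. Any two positive mixtures of the same strata satisfy $p\asymp p'$, so the following lemma suffices.

**Lemma 3.4 (Rigidity).** *If $p,p'\in\mathcal G$ and $p\asymp p'$, then $p=p'$. The two causal orders need not agree.*

Wrong groups are harder to exclude, because pieces of different populations can fit together by coincidence. We show that such coincidences are isolated. To *offset* a model by $t_1,\dots,t_R\in\mathbb R^M$ means to record $X+t_r$ in place of $X$ in context $r$, as happens when instruments are calibrated differently. This translates the population and its strata and leaves the DAG unchanged.

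**Theorem 3.5 (Identifiability under arbitrary selection).** *Let Assumption 3.1 hold.*

**(a)** *There is a finite set $\Gamma\subset\mathbb R^M$, depending on the model, such that the offset model is identifiable in $\mathcal G$ whenever $t_r-t_s\notin\Gamma$ for all $r\ne s$. In particular, every model with one context is identifiable in $\mathcal G$.*

**(b)** *If the populations lie in $\mathcal T$ and the strata are linearly independent, then the true explanation is the only one in $\mathcal T$, with any number of blocks. Linear independence is automatic for such populations if each $S^r$ is either a deterministic function of $X$ or independent of $X$.*

Part (a) allows the graphs, mechanisms and selection functions to be chosen by an adversary. Since $\Gamma$ is finite, every sufficiently small choice of distinct offsets makes the model identifiable. The offsets may even be confined to one variable. If that variable is a sink, the contexts can share all other mechanisms.

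## 4 Algorithm

We now turn identifiability into a consistent estimator.

### 4.1 Overview

The estimator takes a class $\mathcal K\subseteq\mathcal P$ that is compact in total variation, a number $\eta>0$ and a tolerance $\varepsilon>0$. A *candidate* consists of

- probability laws $Q'_1,\dots,Q'_{m'}$ on $\mathbb R^M$,
- a partition of their indices into $R'$ blocks, and
- weights $w_i\ge\eta$, summing to one on each block, such that the resulting block mixtures $P'_1,\dots,P'_{R'}$ lie in $\mathcal K$.

We measure its fit by a discrepancy $\Delta$. Under (L), $\Delta$ is the Hausdorff distance in $\|\cdot\|$ between $\{Q'_i\}$ and the set of empirical laws of the episodes. Under (S), let $\hat T$ be the empirical law of the episodes regarded as points of $\mathbb R^{Mn}$, and let

$$\Delta=\min_{\nu'}\Big\|\sum_i\nu_i'\,(Q_i')^{\otimes n}-\hat T\Big\| ,$$

where $\nu'$ ranges over probability vectors.

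**Problem Statement.** *Among the candidates that fit the data, find one with the fewest strata and, subject to that, the fewest contexts:*

$$\operatorname{lexmin}\;(m',R')\quad\text{subject to}\quad\Delta\le\varepsilon. \tag{2}$$

**Algorithm 1.**

1. Choose a minimizer of (2), with populations $\hat P_1,\dots,\hat P_{\hat R}$. Report failure if no candidate fits.
2. Under (L), assign each episode to the block of the $Q_i'$ nearest to its empirical law.
3. Let $\rho$ be $\varepsilon$ plus the supremum, over all minimizers of (2), of the Hausdorff distance in $d_{TV}$ between their populations and $\{\hat P_r\}$.
4. For each $r$, draw $\lceil\rho^{-1/2}\rceil$ points from $\hat P_r$, and let $\hat G_r$ minimize $L$ on them.

The last two steps keep the sample small enough that $L$ cannot detect the remaining estimation error. This lets us use any consistent score.

### 4.2 Consistency

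The following is our main result.

**Theorem 4.1 (Consistency without ignorability).** *Let Assumptions 3.1 and 3.2 hold, and let the model be identifiable in $\mathcal P$, as in either part of Theorem 3.5. Let $\mathcal K$ contain the populations and let $\eta\le\min_i\pi_i$. Take $\varepsilon=(\log(2N)/n)^{1/4}$ under (L) and $\varepsilon=N^{-1/4}$ under (S). Then, up to relabelling the contexts,*

$$\Pr\big(\hat R=R\ \text{ and }\ \hat G_r\sim G_r\text{ for all }r\big)\to1,$$

*and $d_{TV}(\hat P_r,P_r)\to0$ in probability for every $r$.*

*Under (L), there is moreover an $\varepsilon_0>0$, depending only on the model, $\mathcal K$ and $\eta$, with the following property. For all $n$, $N$ and every tolerance $\varepsilon\le\varepsilon_0$, with probability at least $1-C_MNe^{-n\varepsilon^2}$ we have $\hat R=R$ and every episode is assigned to its true context. The constant $C_M$ depends only on $M$.*

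Thus episodes of length $O(\log N)$ suffice to label all $N$ episodes. With linearly independent strata, episodes of length three suffice to learn the networks.

Our proof of identifiability uses tails, which might suggest that estimation must be slow. For polynomial mechanisms it is not.

**Corollary 4.2 (Parametric rate).** *In Theorem 4.1 under (L), let $\mathcal K$ consist of the models with polynomial mechanisms whose degrees and absolute coefficients are at most $\ell$, and with constant variances in $[1/\ell,\ell]$. There are constants $C,\varepsilon_1>0$, depending only on the model, $\ell$ and $\eta$, such that the following holds for all $\alpha\in(0,1)$. If the tolerance is $\varepsilon=\sqrt{\log(C_MN/\alpha)/n}\le\varepsilon_1$, then with probability at least $1-\alpha$,*

$$\max_r d_{TV}(\hat P_r,P_r)\le C\sqrt{\frac{\log(C_MN/\alpha)}{n}} .$$

### 4.3 Instantiation

For $\mathcal P=\mathcal G$, one choice of $\mathcal K$ is the following. Require $|f_j(0)|\le\ell$, $v_j(0)\le\ell$ and $v_j\ge1/\ell$. Require also that $f_j$ and $v_j$ are $\ell(1+a)^\ell$-Lipschitz on the ball of radius $a$ about the origin, for every $a>0$. This class is compact by the Arzelà–Ascoli theorem and Scheffé's lemma. For large $\ell$ it admits any given polynomial, continuous spline, sinusoidal or ReLU-network mechanism.

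For $\mathcal P=\mathcal T$, it suffices to bound the number of terms, degrees, coefficients and frequencies, and to keep the variances in $[1/\ell,\ell]$. In both cases we can take $\eta=1/\ell$, and every sufficiently large $\ell$ works.

## 5 Related Work

The closest work is that of Mian et al. [11], whose model of contexts and strata we adopt. They allow any noise for which $L$ is consistent, but require ignorability. To our knowledge, no earlier result recovers the networks when the contexts are latent and selection is arbitrary.

**Selection Bias.** Bareinboim et al. [3] give graphical conditions for recovering a distribution from selected data, and Vardi [17] combines biased samples whose selection functions are known. Zhang et al. [19] identify causal directions when selection depends only on the effect, while Dai et al. [5] use interventions. Kaltenpoth and Vreeken [7] study how to detect selection.

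Most recently, Qiu et al. [13] identify additive noise models under deterministic truncation. They need only one truncated sample and allow non-Gaussian noise. However, they treat one context, and they rely on the gradient of the log-density being preserved, which fails under general stochastic selection. Ma et al. [9] show that a Gaussian mean can be estimated from one sample under unknown selection bounded away from zero, but only at a logarithmic rate. Corollary 4.2 shows that complementary strata restore the parametric rate.

**Different Contexts.** Saeed et al. [14] and Mameche et al. [10] study latent mixtures of causal models without selection within the components. Nanavati et al. [12] combine contexts with selection. Their contexts are labelled and share a DAG, and their goal is to find the variables affected by bias.

**Techniques.** Identification from tails is a classical idea in selection models [4]. The dominant-component argument in Theorem 3.5(b) follows Teicher [15] and Yakowitz and Spragins [18]. Lemma 3.4 uses finite differences, as in proofs of the Darmois–Skitovich theorem, and compares coefficients as in the theory of normal conditionals [2]. Choosing the simplest model in a Kolmogorov ball follows Donoho [6]. For short episodes, the identifiability of the strata is due to Allman et al. [1] and Vandermeulen and Scott [16]. Our contribution there is the step from strata to populations.

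## 6 Evaluation

We examine the scope of our results through exact examples. Throughout, $M=2$, and $X_1$ and $Z$ are independent standard normal unless stated otherwise.

**Q1. Is a new objective needed?** Let $X_2=Z$ and $S=\operatorname{sign}(X_1+X_2)$. Take one episode of size $n$ from each stratum, so that the pooled data has the correct proportions. The objective of [11] minimizes the summed score over partitions of the episodes. Let $L$ be the linear Gaussian BIC, which is consistent for this population.

The pooled covariance tends to the identity. Each stratum has a covariance matrix with determinant $1-2/\pi$ and off-diagonal entry $-1/\pi$. Splitting therefore changes the code length by $n\log(1-2/\pi)+o_P(n)$, which is negative. With probability tending to one, that objective reports two contexts, each with a spurious edge. Theorem 4.1 gives one context and the empty graph.

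**Q2. Can the noise be arbitrary?** No. Let $Z$ be standard Laplace, and let $p$ and $p'$ be the densities for $X_2=Z$ and $X_2=\sin X_1+Z$. With $c=1/e$ we have $cp\le p'\le p/c$. Hence

$$q_1=\frac{p-cp'}{1-c},\qquad q_2=\frac{p'-cp}{1-c}$$

are densities, and $p=(q_1+cq_2)/(1+c)$ while $p'=(cq_1+q_2)/(1+c)$. The same strata thus arise from the empty graph and from $X_1\to X_2$. Any theorem for arbitrary selection must restrict the noise.

**Q3. Do exceptional offsets exist?** Yes. Take two contexts, $X_2=Z$ and $X_2=X_1+Z$, both with $S=\operatorname{sign}X_1$. The same four strata arise from the contexts $X_2=\max(X_1,0)+Z$ and $X_2=\min(X_1,0)+Z$. Only the first pair contains an empty graph. So $\Gamma$ cannot be omitted from Theorem 3.5(a). The four strata are linearly independent, so part (b) does not extend to splines.

**Q4. Can linear independence be dropped from part (b)?** No. Let $p_2$ and $p_3$ be the densities for $X_2=Z$ and $X_2=X_1+Z$, and let $p_1$ be the density of $\mathcal N(0,4I)$. Both $p_2/p_1$ and $p_3/p_1$ are bounded. Put

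$$h=\tfrac12\min(p_2,p_3),\quad a=p_2-h,\quad b=p_3-h,\quad c=p_1-\kappa(a+b),$$

with $\kappa>0$ so small that $c>0$. After normalization, $\{a,b,c\}$ are strata of $p_1$, $\{a,h\}$ of $p_2$, and $\{b,h\}$ of $p_3$. The models $\{p_1,p_2\}$ and $\{p_1,p_3\}$ produce the same set of episode distributions but have different networks.

**Q5. Can we allow unvisited strata?** Not without further assumptions. Any two populations $p,p'\in\mathcal G$ admit a common stratum proportional to $\min(p,p')$. Episodes from this stratum alone cannot distinguish them.

## 7 Discussion and Conclusion

Ignorability is not needed to learn causal networks from episodic data. With Gaussian noise, the requirement that the strata of a context add up to a causal model determines the population. Outside finitely many relative offsets, it also determines which strata belong together.

Our guarantees are statistical. Like the main theorem of [11], they concern a global optimum, and we do not claim that (2) can be solved efficiently. The estimator needs a bound $\ell$ on the complexity of the model, and the constants depend on the instance. It remains open to find an efficient online version, to adapt to $\ell$, and to determine which other noise laws satisfy Lemma 3.4.

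## A Theory

We treat a single context first, then several contexts, and finally estimation.

### A.1 A Single Context

**Proof of Lemma 3.4.** We use induction on $M$, the case $M=0$ being trivial. By continuity, $D=\log p-\log p'$ is bounded everywhere.

Number the variables in a causal order of $p'$, and let $X_i$ be the last variable in a causal order of $p$. Call a function *quadratic* if, for all fixed values of its other arguments, it is a polynomial of degree at most two in $x_i$. Call it *nearly quadratic* if it is the sum of a quadratic function and a bounded function. Since $\log p$ is quadratic, $\log p'$ is nearly quadratic.

Let $f_k,v_k$ be the mechanisms of $p'$, regarded as functions of $x_1,\dots,x_{k-1}$, and put

$$U_k=\sum_{j\le k}\Big(\frac{(x_j-f_j)^2}{v_j}+\log v_j\Big).$$

Each $U_k$ is bounded below, and $U_M=-2\log p'-M\log2\pi$ is nearly quadratic.

*Step 1. If $k>i$ and $U_k$ is nearly quadratic, then $v_k$ does not depend on $x_i$, $f_k$ is affine in $x_i$, and $U_{k-1}$ is nearly quadratic.*

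Let $\partial_h^3$ denote the third finite difference in $x_i$ with step $h$. The function $\partial_h^3U_k$ is bounded. It is also a polynomial in $x_k$, with quadratic coefficient $\partial_h^3(1/v_k)$ and linear coefficient $-2\partial_h^3(f_k/v_k)$. Both coefficients therefore vanish, for every $h$.

A continuous function on $\mathbb R$ whose third differences all vanish is a polynomial of degree at most two. So $1/v_k$ and $f_k/v_k$ are quadratic. As $1/v_k$ is bounded, it does not depend on $x_i$, and hence $f_k$ is quadratic.

Now fix all variables except $x_i$. Since $U_{k-1}+\log v_k$ is bounded below,

$$(x_k-f_k)^2/v_k\le U_k+O(1)=O(x_i^2)\qquad\text{as }|x_i|\to\infty .$$

Thus $f_k$ is affine in $x_i$. It follows that $U_k-U_{k-1}$ is quadratic. Setting $x_k=0$ shows that $U_{k-1}$ is nearly quadratic.

*Step 2. $D$ does not depend on $x_i$.*

Apply Step 1 for $k=M,\dots,i+1$. The terms of $U_M$ with $j>i$ are then quadratic, and those with $j\le i$ are quadratic by their form. So $D$ is quadratic and bounded, hence free of $x_i$. Consequently, the marginals of $p$ and $p'$ obtained by integrating out $x_i$ also have log-ratio $D$.

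*Step 3. Both marginals belong to the class $\mathcal G$ on $M-1$ variables.*

For $p$ this holds because $X_i$ is last. For $p'$, Step 1 gives $f_k=\alpha_kx_i+\beta_k$ for $k>i$, where $\alpha_k,\beta_k,v_k$ are continuous and free of $x_i$. We apply the Kalman recursion.

Let $Y_k=(X_j)_{j<k,\,j\ne i}$. Suppose that $X_i\mid Y_k$ is $\mathcal N(\mu,\tau)$ with $\mu$ and $\tau>0$ continuous in $Y_k$, as is true for $k=i+1$. Then

$$X_k\mid Y_k\sim\mathcal N(\alpha_k\mu+\beta_k,\ \alpha_k^2\tau+v_k).$$

These parameters are continuous, and the variance is at least $\inf v_k>0$. Moreover, $X_i\mid Y_{k+1}$ is normal with variance $\tau'=(1/\tau+\alpha_k^2/v_k)^{-1}$ and mean $\tau'\big(\mu/\tau+\alpha_k(x_k-\beta_k)/v_k\big)$. Both are continuous, so the recursion continues. Hence the marginal of $p'$ is in $\mathcal G$.

By the induction hypothesis the two marginals are equal, so $D=0$. ∎

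### A.2 Several Contexts with Continuous Mechanisms

An *exponential sum* is a finite sum $A(\xi)=\sum_l c_le^{\mathrm i a_l\xi}$ on $\mathbb R$, with complex coefficients and distinct real frequencies $a_l$. It is bounded and analytic, and the mean of $|A|^2$ over $[0,s]$ tends to $\sum_l|c_l|^2$ as $s\to\infty$. Hence $A$ determines its coefficients. If $A\neq0$, then $A$ has isolated zeros and does not tend to zero as $\xi\to\infty$. In particular, exponential sums form an integral domain. Let $\mathbb F$ be its field of fractions.

**Lemma A.1 (Offsets on the line).** *Let $q_1,\dots,q_m\ge0$ be integrable functions on $\mathbb R$ with positive integrals. There is a finite set $\Lambda$ such that whenever*

$$\sum_i w_i\,q_i(\cdot-u_i)=a\,\varphi(\cdot\,;\mu,v)\quad\text{a.e.}$$

*with $w_i,a,v>0$ and $u_i,\mu\in\mathbb R$, all differences $u_i-u_l$ lie in $\Lambda$.*

*Proof.* Measurable functions $\mathbb R\to\mathbb C$, modulo equality almost everywhere, form a vector space over $\mathbb F$. Let $W$ be the $\mathbb F$-span of the Fourier transforms $\hat q_1,\dots,\hat q_m$.

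The functions $\gamma_v(\xi)=e^{-v\xi^2/2}$, $v>0$, are linearly independent over $\mathbb F$. Indeed, given a nontrivial relation, clear denominators and divide by the $\gamma_v$ with the smallest $v$ that occurs. Its coefficient would be a nonzero exponential sum tending to zero, which is impossible. Hence $V=\{v:\gamma_v\in W\}$ is finite.

Choose a basis $(\psi_b)$ of $W$. After dividing it by a common denominator, we can write

$$\hat q_i=\sum_bA_{ib}\psi_b,\qquad \gamma_v=\sum_bA'_{vb}\psi_b\quad(v\in V),$$

with exponential sums as coefficients. Let $F$ be the finite set of all their frequencies. It depends only on $q_1,\dots,q_m$.

Now take a solution and put $u_0=\mu$. Fourier transformation gives $\sum_iw_ie^{\mathrm iu_i\xi}\hat q_i=ae^{\mathrm iu_0\xi}\gamma_v$. So $v\in V$, and comparing coordinates yields

$$\sum_{i=1}^m w_ie^{\mathrm iu_i\xi}A_{ib}=a\,e^{\mathrm iu_0\xi}A'_{vb}\qquad\text{for every }b. \tag{3}$$

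Form a graph on $\{0,\dots,m\}$ by joining $i$ and $l$ if $u_i-u_l\in F-F$. Suppose it has a connected component $J$ that does not contain $0$. The frequency sets $u_i+F$ with $i\in J$ are disjoint from those with $i\notin J$. So the terms of (3) indexed by $J$ sum to zero, for every $b$. This gives

$$\sum_{i\in J}w_ie^{\mathrm iu_i\xi}\hat q_i(\xi)=0$$

almost everywhere, and everywhere by continuity. At $\xi=0$ the sum is positive, a contradiction.

The graph is therefore connected. We can take for $\Lambda$ the set of sums of at most $m$ elements of $F-F$. ∎

**Lemma A.2 (Offsets in any dimension).** *Let $q_1,\dots,q_m$ be probability densities on $\mathbb R^M$. There are only finitely many tuples $(t_1,\dots,t_m)$ with $t_1=0$ for which some positive mixture of the translates $q_i(\cdot-t_i)$ lies in $\mathcal G$.*

*Proof.* There are finitely many causal orders, so we may restrict to mixtures with causal order $1,\dots,M$. We show by induction on $j$ that the first $j$ coordinates of the $t_i$ admit only finitely many choices.

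Fix one choice of the first $j-1$ coordinates and absorb these translations into the $q_i$. Integrate out the variables after $x_j$, and write $z=(x_1,\dots,x_{j-1})$ and $y=x_j$. The vector $u$ of $j$-th coordinates has $u_1=0$ and satisfies

$$\sum_iw_i\,q_i(z,y-u_i)=a(z)\,\varphi\big(y;f(z),v(z)\big)\quad\text{a.e.} \tag{4}$$

Here $w_i>0$, and $a>0$, $f$ and $v>0$ are continuous. All of these may depend on $u$. We must show that only finitely many $u$ occur. For $j=1$ this is Lemma A.1, so let $j>1$ and assume that a solution exists.

*Step 1. A common set of slices.* Let $\Omega$ be the set of $z$ that are Lebesgue points of all the maps $z\mapsto q_i(z,\cdot)\in L^1(\mathbb R)$. It has full measure, as follows by applying Lebesgue's differentiation theorem to $z\mapsto\|q_i(z,\cdot)-h\|_{L^1}$ for $h$ in a countable dense set. It does not depend on the solution.

By Scheffé's lemma, the right side of (4) is a continuous $L^1(\mathbb R)$-valued function of $z$. Averaging (4) over shrinking balls therefore shows that every solution satisfies (4) in $L^1(\mathbb R)$ at every $z\in\Omega$.

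For $z\in\Omega$, let $I(z)=\{i:q_i(z,\cdot)\neq0\text{ in }L^1(\mathbb R)\}$. This set is nonempty because $a(z)>0$. Each index lies in some $I(z)$ because $q_i$ has mass one. Join two indices if they lie in a common $I(z)$, and consider the connected components of this graph.

*Step 2. Within a component.* For each edge $\{i,l\}$, fix a $z\in\Omega$ with $i,l\in I(z)$. Lemma A.1, applied to the nonzero slices at $z$, confines $u_i-u_l$ to a finite set. So the differences within components admit only finitely many choices.

*Step 3. Between components.* Let $u$ and $u'$ be solutions with the same differences within components. Then $u_i'=u_i+c_J$ on each component $J$, for some constants $c_J$. Denote the objects in (4) belonging to $u'$ by primes.

For $z\in\Omega$, the set $I(z)$ lies in one component $J$. Since all weights are positive, we have, as functions of $y$,

$$\varphi\big(y;f'(z),v'(z)\big)\asymp\sum_{i\in I(z)}q_i(z,y-c_J-u_i)\asymp\varphi\big(y;f(z)+c_J,v(z)\big).$$

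Comparable normal densities are equal, so $f'(z)-f(z)=c_J$.

The continuous function $f'-f$ thus takes finitely many values on a dense subset of $\mathbb R^{j-1}$. It is therefore constant. Every $c_J$ is among its values, so all $c_J$ are equal. They are zero because $u_1=u_1'=0$, and hence $u=u'$.

Steps 2 and 3 together leave finitely many $u$. ∎

**Proof of Theorem 3.5(a).** Apply Lemma A.2 to every nonempty subfamily of the strata. Let $\Gamma$ be the set of all differences between two entries of any of the resulting tuples. This set is finite.

Suppose that $t_r-t_s\notin\Gamma$ for all $r\neq s$. As $\mathcal G$ is invariant under translations, the offset model has the following property.

> $(\ast)$ No positive mixture of strata whose indices come from two or more contexts lies in $\mathcal G$.

The strata are then distinct. Indeed, if $Q_i=Q_l$ with $i\in B_r$ and $l\notin B_r$, then moving half of the weight $\pi_i$ in (1) to $l$ would contradict $(\ast)$.

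By $(\ast)$, each block of an explanation lies within one context. If there are at most $R$ blocks, they must be $B_1,\dots,B_R$. The density attached to $B_r$ is a positive mixture of the same strata as $p_r$, so it equals $p_r$ by Lemma 3.4. ∎

### A.3 Polynomial and Trigonometric Mechanisms

**Lemma A.3 (A dominant density).** *Every nonempty finite set $H\subset\mathcal T$ has a member $p^*$ for which there are points $x^{(k)}$ with $p(x^{(k)})/p^*(x^{(k)})\to0$ for all $p\in H\setminus\{p^*\}$.*

*Proof.* For distinct $p,p'\in H$, the function $D=\log p-\log p'$ belongs to $\mathcal A$. It is thus a finite sum $\sum_\omega a_\omega(x)e^{\mathrm i\omega\cdot x}$ with complex polynomials $a_\omega$. By Lemma 3.4 it is unbounded, so $d=\max_\omega\deg a_\omega\ge1$.

Choose $u\in\mathbb R^M$ such that, for each of these finitely many $D$, the numbers $\omega\cdot u$ are distinct and the degree-$d$ part of some $a_\omega$ is nonzero at $u$. This excludes only a null set. Then, as $s\to\infty$,

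$$D(su)=s^dA_D(s)+O(s^{d-1})$$

with a nonzero exponential sum $A_D$.

The product of all $A_D$ is a nonzero exponential sum, so it stays away from zero along some sequence $s_k\to\infty$. Each factor is bounded, so each factor also stays away from zero. Hence $|D(s_ku)|\to\infty$ for all pairs simultaneously. Pass to a subsequence on which the same member $p^*$ is largest at $s_ku$. ∎

Applying the lemma to the densities with nonzero coefficients in a linear relation shows that distinct members of $\mathcal T$ are linearly independent.

**Proof of Theorem 3.5(b).** Let the strata be linearly independent. A positive mixture then determines the set of strata that it uses. Hence the populations within an explanation are distinct, and a population common to two explanations has the same block in both.

Compare the true explanation with any other. Delete their common populations and the corresponding blocks. The remaining populations form disjoint sets $H_1,H_2\subset\mathcal T$, whose blocks cover the same index set $I$. If $I$ is nonempty, then

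$$\sum_{p\in H_1}p\;\asymp\;\sum_{i\in I}q_i\;\asymp\;\sum_{p\in H_2}p .$$

By continuity, the two outer sums are comparable at every point. This contradicts Lemma A.3 for $H_1\cup H_2$, since $p^*$ occurs in only one of them. So $I$ is empty and the explanations coincide.

For the last claim, the strata have the form $q_i=p_r\mathbf 1_{A_i}/\pi_i$, where the sets $A_i$, $i\in B_r$, have positive measure and partition $\mathbb R^M$ up to a null set. Independent selection corresponds to a single set.

Suppose that $\sum_ic_iq_i=0$, and fix an index $i$. Choose $i_r\in B_r$ for each $r$, with $i$ among them, such that $\bigcap_rA_{i_r}$ has positive measure. On this intersection, $\sum_r(c_{i_r}/\pi_{i_r})p_r=0$ almost everywhere. The sum is real analytic, so it vanishes on all of $\mathbb R^M$. The $p_r$ are linearly independent, and hence $c_i=0$. ∎

### A.4 Consistency

We use two published results.

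- **Kiefer [8].** For each dimension $d$ there is a constant $C_d\geq1$ such that the empirical law $\hat Q$ of $k$ i.i.d. draws from any law $Q$ on $\mathbb R^d$ satisfies $\Pr(\|\hat Q-Q\|>\varepsilon)\le C_de^{-k\varepsilon^2}$ for all $\varepsilon>0$.
- **Vandermeulen and Scott [16].** Let $Q_1,\dots,Q_m$ be distinct laws and let $\nu$ be a positive probability vector. Suppose that $n\ge2m-1$, or that $n\ge3$ and the $Q_i$ are linearly independent. If a mixture with at most $m$ components satisfies $\sum_i\nu'_i(Q'_i)^{\otimes n}=\sum_i\nu_iQ_i^{\otimes n}$, then $\sum_i\nu_i'\delta_{Q_i'}=\sum_i\nu_i\delta_{Q_i}$.

Let $\Delta^*$ be the population version of $\Delta$. Under (L), it uses $\{Q_1,\dots,Q_m\}$ in place of the empirical laws. Under (S), it uses $T=\sum_i\nu_iQ_i^{\otimes n}$ in place of $\hat T$.

**Lemma A.4 (Stability).** *Under the conditions of Theorem 4.1, for every $\delta>0$ there is an $\varepsilon(\delta)>0$ with the following property. Every candidate with $(m',R')\le_{\rm lex}(m,R)$ and $\Delta^*\le2\varepsilon(\delta)$ has $(m',R')=(m,R)$. After relabelling, its blocks are $B_1,\dots,B_R$, and*

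$$\max_i\|Q_i'-Q_i\|\le\delta,\qquad\max_rd_{TV}(P_r',P_r)\le\delta .$$

*Proof.* Otherwise there is a sequence of candidates with $(m',R')\le_{\rm lex}(m,R)$ and $\Delta^*\to0$, all violating the conclusion. Pass to a subsequence on which $m'$ and the partition are constant, the weights converge, and the populations converge in $\mathcal K$. Under (S), let the optimal $\nu'$ converge as well.

Each $Q_i'$ is at most $1/\eta$ times the population of its block. The $Q_i'$ are therefore tight, and we may assume that they converge weakly. The limit is again a candidate.

We claim that its laws are exactly $Q_1,\dots,Q_m$, each occurring once. Under (L), this follows from $m'\le m$, the distinctness of the $Q_i$, and the convergence of the Hausdorff distance to zero. Under (S), the limit satisfies $\sum_i\nu_i'(Q_i')^{\otimes n}=T$ with $m'\le m$, and [16] applies.

Thus $m'=m$, which forces $R'\le R$. All limiting weights are at least $\eta$, so the limit is an explanation in $\mathcal P$ with at most $R$ blocks. By identifiability, it is the true one.

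The populations converge in total variation by construction. The laws $Q'_i$ converge in Kolmogorov norm, because they converge weakly to laws with continuous distribution functions. So the conclusion holds far along the subsequence, a contradiction. ∎

**Proof of Theorem 4.1.** Under (L), let $\mathcal E$ be the event that the empirical law of every episode is within $\varepsilon$ of its stratum. Under (S), let it be the event $\|\hat T-T\|\le\varepsilon$. By [8], $\mathcal E$ fails with probability at most $C_MNe^{-n\varepsilon^2}$ and $C_{Mn}e^{-N\varepsilon^2}$, respectively. For the stated tolerances, these bounds and $\varepsilon$ all tend to zero.

*Contexts and populations.* On $\mathcal E$, the true model is a feasible candidate, and every feasible candidate has $\Delta^*\le2\varepsilon$. If $\varepsilon\le\varepsilon(\delta)$, then Lemma A.4 applies to every minimizer of (2). In particular, $\hat R=R$, the true model is itself a minimizer, and $d_{TV}(\hat P_r,P_r)\le\delta$. As $\delta$ is arbitrary, the populations are estimated consistently.

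*Episodes.* If $m=1$, take $\varepsilon_0=\varepsilon(1)$. Otherwise let $g=\min_{i\ne l}\|Q_i-Q_l\|>0$, and put $\delta=g/5$ and $\varepsilon_0=\min\{\delta,\varepsilon(\delta)\}$. Suppose that (L) and $\mathcal E$ hold and that $\varepsilon\le\varepsilon_0$. The empirical law of an episode from $Q_i$ is then within $2g/5$ of $Q_i'$, and at distance at least $3g/5$ from every other $Q'_l$. So the episode is assigned correctly. This proves the finite-sample statement.

*Networks.* Let $\delta$ be smaller than half of every total variation distance between two true populations. Suppose that $\mathcal E$ holds and $\varepsilon\le\varepsilon(\delta)$. Then $\rho\le\varepsilon+2\delta$, which shows that $\rho\to0$ in probability.

Since the true model is a minimizer, $\hat P_r$ is within $\rho$ of some true population. The nearest one is $P_r$, so $d_{TV}(\hat P_r,P_r)\le\rho$.

Let $e_r(b)$ be the probability that $L$ errs on $b$ i.i.d. draws from $P_r$. By assumption, $e_r(b)\to0$ as $b\to\infty$. Conditionally on the data, and with $b=\lceil\rho^{-1/2}\rceil$,

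$$\Pr(\hat G_r\not\sim G_r\mid\text{data})\le e_r(b)+d_{TV}\big(\hat P_r^{\otimes b},P_r^{\otimes b}\big)\le e_r(b)+b\rho .$$

The right side tends to zero in probability. Bounded convergence and a union bound over $r$ finish the proof. ∎

### A.5 The Rate

**Proof of Corollary 4.2.** The log-densities of members of $\mathcal K$ form a compact subset of the space of polynomials of degree at most some $d$. Fix a norm $|\cdot|_*$ on this space. The map from log-densities to laws is injective, and it is continuous in total variation by Scheffé's lemma. It is therefore a homeomorphism onto $\mathcal K$. Moments of each order are bounded uniformly over $\mathcal K$, because $X$ is a polynomial in the noise variables with bounded degree and coefficients.

Fix $r$, and put $\theta(P)=|\log p-\log p_r|_*$. The mean value theorem gives

$$|p(x)-p_r(x)|\le C'\,\theta(P)\,(1+|x|)^d\,\big(p(x)+p_r(x)\big). \tag{5}$$

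Hence $d_{TV}(P,P_r)\le C''\theta(P)$.

Let $V_r$ be the linear span of the strata of context $r$. By (1), the density of each element of $V_r$ is bounded in absolute value by a multiple of $p_r$. We claim that there is a $c>0$ such that

$$\inf_{\mu\in V_r}\|P-\mu\|\ge c\,\theta(P)\qquad\text{for all }P\in\mathcal K\text{ sufficiently close to }P_r. \tag{6}$$

Otherwise there are $P^{(k)}\to P_r$ with $\theta_k=\theta(P^{(k)})>0$ whose distance to $V_r$ is $o(\theta_k)$. Along a subsequence, $(\log p^{(k)}-\log p_r)/\theta_k$ converges to a polynomial $h$ with $|h|_*=1$. Since $\theta_k\to0$,

$$(p^{(k)}-p_r)/\theta_k\to h\,p_r$$

locally uniformly. By (5) and the moment bounds, the convergence also holds in $L^1$.

The space $V_r$ is finite-dimensional and contains $P_r$, so $hp_r$ is the density of an element of $V_r$. The polynomial $h$ is therefore bounded, hence constant. Also $\int hp_r=0$, since each $p^{(k)}-p_r$ integrates to zero. Thus $h=0$, a contradiction. This proves (6).

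Now suppose that $\mathcal E$ holds and that $\varepsilon$ is sufficiently small. By Lemma A.4, the minimizer has the true blocks, and $\hat P_r$ lies in the neighbourhood where (6) holds. Each $Q_i'$ is within $2\varepsilon$ of some stratum, which by the same lemma must be $Q_i$. So $\hat P_r$ is within $2\varepsilon$ of $V_r$, and

$$d_{TV}(\hat P_r,P_r)\le C''\theta(\hat P_r)\le 2C''\varepsilon/c .$$

For the stated tolerance, $\Pr(\mathcal E)\ge1-\alpha$. ∎
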